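\documentclass[12pt,onecolumn]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\av}{\mathop{\rm av}\nolimits}

\title{Spatially localized retrieval states created by crosstalk\\ in a columnar Hebb network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the equilibrium states of a binary Hebb network with unbiased patterns at extensive load, with no threshold and no constraint on the activity. The neurons form a ring of fully connected columns. Different columns are joined by sparse, strong synapses of sufficiently small total mean weight. Their probability decreases with distance, and their strength scales as the inverse square root of that probability. In the limit of many large columns we determine the free energy and the overlap profile, with replica symmetry breaking included. For every temperature $0<T<1$ and every positive level of crosstalk between the columns, we prove that just below a critical load the network retrieves one pattern on a single arc of the ring. As the critical load is approached, the length of the arc tends to zero while the overlap inside it stays bounded away from zero. At these loads a spatially uniform ansatz predicts no retrieval. If the synaptic weights are replaced by their means, every equilibrium profile is uniform.
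\end{abstract}

\noindent{\bf Keywords:} neural networks, localized retrieval, replica symmetry breaking\\
{\bf PACS:} 64.60.Cn, 75.10.Nr, 84.35.+i

\section{Introduction}

Roudi and Treves \cite{RT1,RT2} found that an associative network with distance-dependent connectivity can retrieve a pattern in the form of a bump, although neither the patterns nor the connectivity prefer any position. Koroutchev and Korutcheva \cite{KK,KK2} asked for the minimal ingredients of this effect. For binary neurons they found bumps when an extra term forces the activity to differ from that of the stored patterns, and they suggested that such an asymmetry might be necessary. They also found that the storage capacity falls when the bump forms. These conclusions rest on mean-field calculations without replica symmetry breaking and on simulations.

The rigorous results on unconstrained systems favor uniform states. Bovier, Gayrard and Picco \cite{BGP} proved a Lebowitz--Penrose theorem for the Kac--Hopfield model at vanishing load, so that its free energy is the mean-field one. Franz and Toninelli \cite{FT} did the same for Kac spin glasses. Very long chains do break into domains because of sample fluctuations \cite{BGP2}, but each domain still retrieves a pattern. At extensive load, the free energy of the fully connected network has been found for all parameters only recently, by Ali, Boursier, Chen, Ho, Issa and Mourrat \cite{Ali}.

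Here we show that localization can be caused by the crosstalk of the patterns that are not being retrieved. The reason is the following. A random long-range connection adds to $\log Z$ a term that decreases with the product of the replica overlaps at its two ends. Summed over the network, these terms penalize the square of the mean replica overlap, much as global inhibition penalizes the square of the mean activity. The retrieval phase and the spin glass phase have different replica overlaps. Near the transition between them the network therefore gains by using both at once.

To prove this we take a ring of fully connected columns with sparse connections between them, an architecture of the kind studied by O'Kane and Treves \cite{OT}. The results hold for $0<T<1$, when first the size and then the number of the columns tends to infinity, and when the total mean weight of the connections between columns is small. We obtain:
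\begin{itemize}
\item a variational formula for the free energy and the overlap profile (Theorem~\ref{thm:formula});
\item a critical load, just below which every equilibrium state is a single bump whose width tends to zero while its height does not (Theorem~\ref{thm:bump});
\item the absence of bumps when the weights are replaced by their means (Theorem~\ref{thm:mean}).
\end{itemize}
Thus an asymmetry between learning and retrieval is not necessary for localization in a Hebb network with nonnegative distance-dependent weights. Our synapses between columns are stronger than those inside a column. In \cite{KK} all existing synapses are equal, and we do not settle that case.

The derivation of the formula uses the theorem of Chen, Ho and Issa on non-convex spin glasses \cite{CHI} and the treatment of binary patterns in \cite{Ali,BD}. It occupies Section~2. Section~3 contains the main new argument, which shows that the maximizers are bumps.

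\section{Analytical analysis}

\subsection{Connectivity matrix}

There are $k$ columns $x\in\mathbb Z/k\mathbb Z$, placed at the points $x/k$ of the circle $\R/\mathbb Z$. Each contains $n$ neurons, and $N=nk$. The column of neuron $i$ is $x_i$, and $\av_x$ denotes the average over columns.

Fix a positive, continuous, even function $K$ on the circle, strictly decreasing on $[0,1/2]$, and numbers $g,\gamma>0$. Two neurons of the same column have weight $w_{ij}=1/n$. For neurons in different columns put $K_{ij}=K((x_i-x_j)/k)$, and let the weights $w_{ij}=w_{ji}$ be independent, with
\begin{equation}\label{weights}
w_{ij}=\frac{g^2}{n\gamma K_{ij}}\quad\mbox{with probability}\quad
P_{ij}=\frac{\gamma^2K_{ij}^2}{g^2k},\qquad w_{ij}=0\quad\mbox{otherwise}.
\end{equation}
We take $k$ large enough that $P_{ij}\le1$. The connection probability can be, for instance, a Gaussian plus a constant, as in \cite{RT1,KK}. We have
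\[
\E w_{ij}=\gamma K_{ij}/N,\qquad \E w_{ij}^2=g^2/(nN).
\]
So $\gamma$ measures the signal that a neuron receives from other columns and $g^2$ measures the crosstalk, both relative to its own column. Each neuron has a number of connections of order $n$.

\subsection{Hamiltonian}

The network stores $p=\lfloor\alpha n\rfloor$ patterns with independent uniform entries $\xi_i^\mu\in\{-1,1\}$. The Hamiltonian contains only the Hebb term:
\begin{equation}
H(S)=-\sum_{i<j}w_{ij}\sum_{\mu=1}^p\xi_i^\mu\xi_j^\mu S_iS_j,\qquad S\in\{-1,1\}^N .
\end{equation}
Throughout, $\beta=1/T>1$ is fixed, $Z=\sum_Se^{-\beta H(S)}$, and the Gibbs measure is $e^{-\beta H}/Z$. The local overlaps are
\[
m^\mu(x)=\frac1n\sum_{i:\,x_i=x}\xi_i^\mu S_i,\qquad {\bf m}(x)=(m^\mu(x))_{\mu\le p}.
\]
We write $\kappa=\alpha\beta^2g^2$, and $\mathsf z$ denotes a standard Gaussian variable.

\subsection{RSB solution}

A \emph{path} is a bounded, nondecreasing, right-continuous function $a:[0,1)\to[0,\infty)$. Its supremum is $a(1)$, and $\zeta_a(t)$ is the Lebesgue measure of $\{a\le t\}$. Integrals of paths are over $[0,1)$, and $\|\cdot\|$ is the $L^2$ norm. The paths below a given bound form a compact subset of $L^2$.

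Let $\Phi$ solve the Parisi equation
\[
\partial_t\Phi+\tfrac12\big(\Phi''+\zeta_a(t)\Phi'^2\big)=0,\qquad \Phi(a(1),h)=\log\cosh h,
\]
where primes are derivatives in $h$. Define
\[
\Psi(a,h)=\Phi(0,h)-\tfrac12a(1),\qquad G_m(a)=\inf_h\{\Psi(a,h)-hm\}\quad(|m|\le1).
\]
For a path $r$ with $r(1)<1$ define
\[
D_r(t)=\int_t^1\zeta_r(s)\,ds,\qquad
\cE(r)=\frac12\int_0^1\Big(\frac1{D_r(t)}-\frac1{1-t}\Big)dt .
\]
The last integrand is nonnegative.

These functions describe free spins in a hierarchical field. Let $(v_\omega)$ be a Poisson--Dirichlet cascade with uniformly distributed overlap $\omega\wedge\omega'$, and let $z_i(\omega)$ be independent centered Gaussian fields with covariance $a(\omega\wedge\omega')$. The \emph{cascade free energy} of $L$ spins $\sigma_i$, uniformly distributed on a given set, is
\[
\lim_{L\to\infty}\frac1L\E\log\sum_\omega v_\omega\av_\sigma
\exp\big(z(\omega)\cdot\sigma-\tfrac12a(1)|\sigma|^2\big).
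\]
We use the following known facts. A path of \cite{Ali} is half of ours, and its functionals $g_m,\psi^{\mathsf S}$ have the opposite sign.

\medskip\noindent
{\bf (F1)} (\cite{BM}; \cite[Lemma 2.1]{Ali}.) The function $G_m(a)$ is jointly continuous and even in $m$. In $a$ it is concave and $\frac12$-Lipschitz for the $L^1$ norm. We have $G_m(0)=-I(m)$, where $I$ is the convex conjugate of $\log\cosh$. For each $a$ there is a path $q$ with $m^2\le q\le1$ such that
\begin{equation}\label{tangent}
G_m(a')\le G_m(a)-\tfrac12\int q\,(a'-a)\qquad\mbox{for all paths }a'.
\end{equation}
We call $q$ a \emph{tangent} at $a$. The cascade free energy of $\pm1$ spins with magnetization $m$ is $G_m+I(m)$.

\medskip\noindent
{\bf (F2)} (\cite{CM}; \cite[Lemmas 2.2 and 2.3]{Ali}.) The cascade free energy of the sphere $|\sigma|^2=L$ is $G_\circ(b)=\min_r\{\cE(r)-\frac12\int br\}$, and the minimum is attained at a path $r\le b(1)/(1+b(1))$.

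\medskip\noindent
{\bf (F3)} (See \cite{AC}.) The function $\Phi$ is smooth and even in $h$, with $|\Phi'|\le1$ and $0\le\Phi''\le1$. Its higher derivatives in $h$ are bounded uniformly when $a(1)$ is bounded, and it depends continuously on $a$.

\medskip
In particular $G_0(a)=\Psi(a,0)$. Also
\begin{equation}\label{ghs}
\Psi'''(a,h)<0\quad(h>0),\qquad
\Psi(a+c,0)=\E\Psi(a,\sqrt c\,\mathsf z)-c/2\quad(c\ge0).
\end{equation}
The identity follows from the Parisi equation. For the inequality, note that $u=\Phi'''$ solves $\partial_tu+\frac12u''+\zeta_a\Phi'u'+3\zeta_a\Phi''u=0$, vanishes at $h=0$, and has negative final values for $h>0$. The Feynman--Kac formula on the half-line gives $u<0$ there.

The state of a column is described by a \emph{type} $\tau=(m,\rho)$. Here $m\in[0,1]$ is its overlap with the retrieved pattern, and $\rho>0$ is the variance of the field that the other patterns produce inside the column. A path $e\le\kappa$ describes the crosstalk from other columns. Put
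\begin{align}
U(\rho)&=\frac\alpha2\Big(1+\log\frac\rho{\alpha\beta}\Big)+\frac\rho2\Big(1-\frac1\beta\Big),\nonumber\\
f(m,\rho;e)&=\frac{\beta m^2}2+U(\rho)+\inf_r\big\{G_m(\rho r+e)+\alpha\cE(r)\big\}.\label{f}
\end{align}
Given $r$, let $q$ be a tangent at $\rho r+e$. By (\ref{tangent}), replacing $r$ by the minimizer in (F2) for $b=\rho q/\alpha$ does not increase the braces in (\ref{f}). So the infimum is attained at some $r\le\rho/(\alpha+\rho)$, and $f$ is continuous.

From (F1), and from the constant path $r=(1-\sqrt{\alpha/\rho})_+$ together with $G_m\le G_0$, we get
\begin{align}
f(m,\alpha\beta;e)&\ge\frac{\beta m^2}2-I(m)-\frac\kappa2,\label{low}\\
f(m,\rho;e)&\le\frac{\beta m^2}2+\E\log\cosh(\sqrt\rho\,\mathsf z)-\frac\rho{2\beta}
+\sqrt{\alpha\rho}+\frac\alpha2\Big(1+\log\frac\rho{\alpha\beta}\Big).\label{up}
\end{align}
Hence there are $0<\rho_-<\rho_+$, locally uniform in $\alpha$ and with $\rho_+=O(1+\alpha)$, such that
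\begin{equation}\label{clip}
f(m,\rho;e)<f(m,\alpha\beta;e)\qquad\mbox{for all $m$, $e$ and }\rho\notin[\rho_-,\rho_+].
\end{equation}

Let $\pi$ be a probability law on $[0,1]\times[\rho_-,\rho_+]$. Let $m_\pi$ be the even function on the circle, nonincreasing on $[0,1/2]$, whose distribution is that of $m$ under $\pi$. Define
\begin{align}
\cF(\pi)&=\min_{e\le\kappa}\Big\{\int f(\tau;e)\,d\pi(\tau)+\frac{\|e\|^2}{4\kappa}\Big\},\label{F}\\
\cF_\gamma(\pi)&=\cF(\pi)+\frac{\beta\gamma}2\cK(\pi),\qquad
\cK(\pi)=\iint K(t-t')\,m_\pi(t)m_\pi(t')\,dt\,dt'.\nonumber
\end{align}
Both functionals are weakly continuous, and $\cF$ is concave. After rescaling $e$ by $\kappa$, one sees that they are locally Lipschitz in $\alpha$, uniformly in $\pi$. We call $m_\pi$ an \emph{equilibrium profile} if $\pi$ maximizes $\cF_\gamma$. The next theorem justifies the name.

\begin{theorem}\label{thm:formula}
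Fix $\beta>1$, $g>0$, $K$ and a compact interval of positive loads. There is $\gamma_0>0$ such that the following holds for $\alpha$ in this interval and $0<\gamma\le\gamma_0$. For every $\varepsilon>0$ and every sufficiently large $k$, with probability tending to one as $n\to\infty$,
\[
\Big|\frac1N\log Z-\log2+\frac{\alpha\beta}2-\frac\kappa4-\max_\pi\cF_\gamma(\pi)\Big|\le\varepsilon .
\]
Moreover, with probability tending to one, a sample $S$ from the Gibbs measure admits a pattern $\mu$, a sign $\varsigma$, a center $t_0$ and an equilibrium profile $m_\pi$ such that
\begin{equation}\label{close}
\av_x\max_\nu\big|m^\nu(x)-\varsigma\,\delta_{\mu\nu}\,m_\pi(x/k-t_0)\big|\le\varepsilon .
\end{equation}
\end{theorem}

\subsection{Derivation of the free energy}

We need the Hopf formula of Chen, Ho and Issa in the following special case.

\medskip\noindent
{\bf (F4)} (\cite{CHI}.) Consider finitely many species $s$, of sizes $N_s$ with $N_s/N\to\lambda_s>0$. Let $\sigma_s$ range over the permutations of a vector in $\R^{N_s}$ with entries in a fixed finite set and with convergent empirical law. Let $X(\sigma)$ be centered Gaussian with covariance $N\Xi((\sigma_s\cdot\sigma_s'/N_s)_s)$, where $\Xi$ is a polynomial with nonnegative coefficients. Let $G^{(s)}$ be the cascade free energy of species $s$, and $G^{(s)*}(q)=\sup_a\{G^{(s)}(a)+\frac12\int aq\}$. Then $G^{(s)}(a)=\inf_q\{G^{(s)*}(q)-\frac12\int aq\}$, and
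\[
\frac1N\E\log\av_\sigma e^{X(\sigma)-\frac12{\rm Var}X(\sigma)}\longrightarrow
\inf_{(q_s)}\Big\{\sum_s\lambda_sG^{(s)*}(q_s)-\frac12\int\Xi\big((q_s)_s\big)\Big\},
\]
where all $a$, $q$ and $q_s$ are paths.

\medskip
We also need to know that a column gains nothing by mixing patterns. The next lemma is a strict form of the comparison in \cite[Theorem 1.4]{Ali}. For $M\in\R^s$, let $d(M)$ be the distance from $M$ to the union of the coordinate axes.

\begin{lemma}\label{lem:pure}
For each $R<\infty$ there is a nondecreasing function $\phi\ge0$, positive on $(0,\infty)$, with the following property. Let $s\ge1$, let $\eta$ be uniform on $\{-1,1\}^s$, let $m_\eta\in[-1,1]$, and put $M=\E_\eta\,\eta m_\eta$. Then $|M|\le1$, and for every path $a\le R$,
\[
\E_\eta G_{m_\eta}(a)\le G_{|M|}(a)-\phi(d(M)).
\]
\end{lemma}

\begin{proof}
Bessel's inequality gives $|M|\le1$. Write $M=|M|v$ with $|v|=1$, and put $Y=\eta\cdot v$. For every $t\ge0$,
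\[
\E_\eta G_{m_\eta}(a)\le\Psi(a,t)-t|M|-\big[\Psi(a,t)-\E\Psi(a,tY)\big].
\]
Since $\Psi'(a,t)\le t$, the infimum of the first two terms over $t\ge|M|$ is $G_{|M|}(a)$. By (\ref{ghs}), $\Psi(a,\sqrt{\cdot}\,)$ is strictly concave, so the bracket is nonnegative.

If $d(M)\ge\varepsilon$, then $t\ge\varepsilon$ and ${\rm Var}(Y^2)=2(1-\sum v_\mu^4)\ge2\varepsilon^2$. The variables $Y$ are uniformly subgaussian, so every limit of their laws has $\E Y^2=1$ and nonconstant $|Y|$. By compactness the bracket has a positive lower bound for bounded $t$, uniformly in $s$, $v$ and $a$. For large $t$ it is at least $t(1-\E|Y|)-O(1)$, and $1-\E|Y|$ is bounded below for the same reason.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:formula}]
In Steps 1--4, $k$ is fixed and ``w.h.p.'' refers to $n\to\infty$. The constants in $O(N/k)$ and $O(1/k)$ do not depend on $k$. Let $A$ be the $k\times k$ matrix with unit diagonal and off-diagonal entries $\gamma K((x-x')/k)/k$. We assume $\gamma K(0)\le1/2$, so that $\|A-{\rm Id}\|_{\rm HS}\le\gamma K(0)\le1/2$.

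\medskip\noindent\emph{Step 1: dilution acts as Gaussian noise.} This equivalence goes back to Sompolinsky \cite{Som}. The mean weights contribute to $-\beta H$ the term
\[
\frac{\beta n}2\sum_{x,x'}A_{xx'}\,{\bf m}(x)\cdot{\bf m}(x')-\frac{\beta pk}2 .
\]
Given the patterns, the remaining couplings $(w_{ij}-\E w_{ij})\,\xi_i\cdot\xi_j$ are independent and centered. Their third absolute moments sum to $o(n)$ w.h.p. By Lindeberg's method \cite{CH} we may replace them by Gaussians with the same variances.

Next we replace $(\xi_i\cdot\xi_j)^2$ by $p$ in these variances. For a pair of distinct columns let $W_{ij}=(\xi_i\cdot\xi_j)^2-p$. In $\E\,{\rm Tr}(WW^{\sf T})^2$, each term with four distinct indices is $O(p^2)$, and each of the other $O(n^3)$ terms is $O(p^4)$. Thus $\|W\|_{\rm op}=o(n^2)$ w.h.p., and Gaussian interpolation bounds the cost by a constant times $\max\|W\|_{\rm op}/n=o(n)$. Dropping the factors $1-P_{ij}$ and adding noise of the same variance inside the columns costs $O(N/k)$.

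The random part of $-\beta H$ is now a Sherrington--Kirkpatrick (SK) Hamiltonian with covariance $\frac12\kappa N(S\cdot S'/N)^2$, independent of the patterns. These estimates hold for the partition function restricted to any nonempty set that depends only on the patterns. Given the patterns, its logarithm has variance $o(n^2)$ in both models, by the Efron--Stein inequality. So the estimates hold w.h.p.\ as well as in conditional mean.

\medskip\noindent\emph{Step 2: condensed patterns.} Here we follow \cite{Ali,BD}. The usual bound on the norm of a random matrix gives, w.h.p., $|{\bf m}(x)|\le2+\sqrt\alpha$ for all $S$ and $x$. Hence there is $s=s(k)$ such that every $S$ admits a set $\Lambda$ of $s$ patterns with $|m^\mu(x)|\le1/k$ for all $x$ and all $\mu\notin\Lambda$.

The patterns in $\Lambda$ divide each column into groups indexed by $\eta\in\{-1,1\}^s$. W.h.p.\ all groups, for all $\Lambda$, have size $n2^{-s}(1+o(1))$. A \emph{sector} is a choice of $\Lambda$ and of the magnetizations $m_{x,\eta}$ of the groups. The number of sectors is polynomial in $n$. In a sector the overlaps with the patterns in $\Lambda$ are $M_x+o(1)$, where $M_x=\E_\eta\,\eta m_{x,\eta}$.

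For $\mu\notin\Lambda$ let $y^\mu\in\R^k$ be independent centered Gaussian vectors with covariance $\beta A/n$. Then
\[
\exp\Big(\frac{\beta n}2\sum_{\mu\notin\Lambda}m^\mu\cdot Am^\mu\Big)
=\E_y\exp\Big(\sum_iS_i\sum_{\mu\notin\Lambda}\xi_i^\mu y^\mu(x_i)\Big).
\]
Under the tilted law $y^\mu$ has mean $\beta Am^\mu$ and the same covariance. So when $S$ admits $\Lambda$, at least half of this expectation comes from
\[
\mathcal Y=\{y:\ |y^\mu(x)|\le3\beta/k,\ \ |y(x)|^2\le\rho_*\ \mbox{ for all }\mu,x\},
\]
where $\rho_*>\rho_+$ is a constant independent of $k$ and $\gamma$. Let $\widetilde Z$ be the partition function with $y$ restricted to $\mathcal Y$ and $S$ restricted only by the magnetizations of a sector. Each $\widetilde Z$ is at most the full partition function. The configurations of the sector that admit $\Lambda$ have total weight at most $2\widetilde Z$.

Given the patterns in $\Lambda$, $\log\widetilde Z$ is a convex, $O(\sqrt N)$-Lipschitz function of the other patterns and of the standard Gaussian couplings. By convex and Gaussian concentration, w.h.p.\ it is within $o(n)$ of its conditional mean in all sectors at once.

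In this mean we replace the patterns outside $\Lambda$ by Gaussian ones, along the interpolation $\sqrt t\,\xi+\sqrt{1-t}\,\xi^{\rm Gauss}$. On $\mathcal Y$, changing one binary entry changes the Gibbs weights by a bounded factor. The error in the approximate integration by parts is therefore at most a constant times $\sum_{i,\mu}\E\langle|y^\mu(x_i)|^3\rangle\le3\beta\rho_*N/k$.

\medskip\noindent\emph{Step 3: the uncondensed fields of different columns decouple.} Relative to independent $N(0,\beta/n)$ entries, $y$ has density
\[
(\det A)^{-(p-s)/2}\exp\Big(\frac n{2\beta}\sum_{x,x'}B_{xx'}\,y(x)\cdot y(x')\Big),
\qquad B={\rm Id}-A^{-1}.
\]
Now $A-{\rm Id}$ has zero diagonal, and $B=(A-{\rm Id})-(A-{\rm Id})^2A^{-1}$. So $\log\det A$ and $\sum_x|B_{xx}|$ are bounded uniformly in $k$, and the corresponding factors contribute $O(N/k)$. Also $\|B\|_{\rm HS}\le2\gamma K(0)$.

Consider the model without this density and without the bound on single coordinates of $y$. Its law is invariant under separate rotations of the vectors $y(x)$. Under its Gibbs measure, averaged over the disorder, the directions of these vectors are therefore independent and uniform, given their lengths. With probability tending to one, $y\in\mathcal Y$ and $y(x)\cdot y(x')=o(1)$ for $x\ne x'$. By concentration, restoring the bound and the off-diagonal factor lowers the mean logarithm of the partition function by at most $o(n)$.

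By Jensen's inequality, they raise it by at most the logarithm of the mean of that factor over uniform directions, maximized over the lengths. The exponent is affine in each direction, so a second use of Jensen's inequality lets us replace the directions by Gaussian vectors of mean length one. The mean then equals $\det({\rm Id}-B')^{-(p-s)/2}$, where $B'$ has zero diagonal and
\[
\|B'\|_{\rm HS}\le(2+o(1))\,\gamma K(0)\rho_*/(\alpha\beta).
\]
For small $\gamma_0$ this is at most $1/2$, and the logarithm is $O(n)=O(N/k)$.

\medskip\noindent\emph{Step 4: the value of a sector.} Divide the range of each $|y(x)|$ into intervals of length $1/k$. The exponential rate of $|y(x)|^2\approx\rho$ is $n(U(\rho)-\rho/2)$. Up to $O(N/k)$ we may thus fix $|y(x)|^2=\rho_x$ and maximize over $(\rho_x)$. The remaining Hamiltonian is Gaussian, with covariance
\[
N\Big(\av_x\rho_xr_xq_x+\frac\kappa2\bar q^{\,2}\Big),\qquad q_x=\E_\eta q_{x,\eta},\quad\bar q=\av_xq_x .
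\]
Here $q_{x,\eta}$ is the overlap of two configurations in a group, and $r_x$ is the overlap of the directions of $y(x)$.

To apply (F4), rescale $y(x)$ to the sphere of radius $\sqrt{p-s}$. Fix a vector whose empirical law converges to a finitely supported law within quadratic Wasserstein distance $\delta$ of the standard Gaussian. By rotation invariance, a Gibbs sample lies within $2\delta\sqrt p$ of a permutation of this vector with probability tending to one. Restricting to such points does not change the limiting free energy. Moving each of them to the nearest permutation produces the uniform law on permutations and changes the covariance by $O(\delta N)$. So the free energy changes by $O(\delta)$. The same argument compares the two cascade free energies, uniformly on bounded sets of paths.

Apply (F4), minimize over the paths $r_x$, and let $\delta\to0$. The infimum becomes
\begin{equation}\label{hopf}
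\inf_{(q_{x,\eta})}\Big\{\av_x\big[\E_\eta G^*_{m_{x,\eta}}(q_{x,\eta})+\alpha G_\circ(\rho_xq_x/\alpha)\big]
-\frac\kappa4\|\bar q\|^2\Big\},
\end{equation}
where the entropies $-I(m_{x,\eta})$ have been included. Only paths $q_{x,\eta}\le1$ give a finite value. Insert (F2) and
\[
-\frac\kappa4\|\bar q\|^2=\min_{e\le\kappa}\Big\{\frac{\|e\|^2}{4\kappa}-\frac12\int e\bar q\Big\},
\]
and minimize over the $q_{x,\eta}$. We find that $N^{-1}\log\widetilde Z=\log2-\alpha\beta/2+\kappa/4+V+O(1/k)$, where
\begin{align*}
V={}&\frac\beta{2k}\sum_{x,x'}A_{xx'}M_x\cdot M_{x'}\\
&+\sup_{0<\rho_x\le\rho_*}\ \inf_{e,(r_x)}\Big\{\av_x\big[U(\rho_x)+\alpha\cE(r_x)+\E_\eta G_{m_{x,\eta}}(\rho_xr_x+e)\big]+\frac{\|e\|^2}{4\kappa}\Big\}.
\end{align*}
This holds w.h.p.\ for all sectors at once, because (F4) applies along every convergent sequence of magnetizations and $V$ is continuous.

\medskip\noindent\emph{Step 5: optimization over sectors.} The evaluation of $\widetilde Z$ is valid for any fixed $s$. For the lower bound take $s=1$ and $m_{x,\eta}=\eta m_x$. Choose types $(m_x,\rho_x)$ whose empirical law tends to a maximizer $\pi$, and arrange them so that $m_x$ decreases with the distance from $0$. Then $V\ge\cF_\gamma(\pi)-o(1)$ as $k\to\infty$.

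For the upper bound take any sector. Lemma~\ref{lem:pure} and (\ref{clip}) give a law $\pi_k$, whose first marginal is the empirical law of the $|M_x|$, such that
\begin{equation}\label{Vup}
V\le\cF(\pi_k)-\av_x\phi(d(M_x))+\frac{\beta\gamma}2\av_{x,x'}K\Big(\frac{x-x'}k\Big)M_x\cdot M_{x'} .
\end{equation}
Let $u_k$ be the step function on the circle with values $|M_x|$. The rearrangement inequality on the circle \cite{BT} says that $\langle u,K*u\rangle\le\langle u^\#,K*u^\#\rangle$ for bounded $u\ge0$, where $u^\#$ is the symmetric decreasing rearrangement. Since $K$ is strictly decreasing, equality holds only for translates of $u^\#$ \cite{BH}. Hence $V\le\cF_\gamma(\pi_k)+o(1)$, which proves the formula for the free energy.

Now take a sequence of sectors with $k\to\infty$ and $V\to\max\cF_\gamma$. Along a subsequence, $\pi_k$ tends to a maximizer $\pi$ and $u_k$ converges weakly to some $u$. By (\ref{Vup}) and $\min K>0$,
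\begin{equation}\label{stab}
\av_xd(M_x)\to0,\qquad \av_x|M_x|-|\av_xM_x|\to0,\qquad \langle u,K*u\rangle=\cK(\pi).
\end{equation}
We claim that $u_k$ converges in $L^2$ to a translate of $m_\pi$. This is clear if $m_\pi$ is constant. Otherwise, weak convergence shows that the integral of $u^\#$ over each centered arc is at most that of $m_\pi$, with equality for the whole circle. Therefore
\[
\langle u,K*u\rangle\le\langle u^\#,K*u^\#\rangle\le\langle u^\#,K*m_\pi\rangle\le\langle m_\pi,K*m_\pi\rangle ,
\]
and (\ref{stab}) makes all three inequalities equalities. The function $K*m_\pi$ is strictly decreasing on $[0,1/2]$, so the last equality gives $u^\#=m_\pi$. The first shows that $u$ is a translate of $m_\pi$. The $L^2$ norms converge, and the claim follows.

The second limit in (\ref{stab}) gives unit vectors $v_k$ with $\av_x\big|M_x-|M_x|v_k\big|\to0$. By the first limit they can be taken to be signed coordinate vectors. The patterns outside $\Lambda$ have overlaps at most $1/k$, so the configurations of these sectors that admit $\Lambda$ eventually satisfy (\ref{close}). Consequently there is $c>0$ such that, for large $k$, all configurations violating (\ref{close}) lie in sectors with $V\le\max\cF_\gamma-c$. Their total Gibbs weight is w.h.p.\ exponentially small.
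\end{proof}

\section{Bump formation}

\begin{theorem}\label{thm:bump}
For every $\beta>1$ and $g>0$ there is a load $\alpha_c=\alpha_c(\beta,g)\in(0,\infty)$ with the following property. For every $K$ as in Section~2.1 there are $m_0,\gamma_0,C>0$ such that, for $0<\gamma\le\gamma_0$, Theorem~\ref{thm:formula} applies on $[\alpha_c/2,\alpha_c]$ and:
\begin{itemize}
\item[(a)] For $\alpha_c/2\le\alpha<\alpha_c$, every equilibrium profile is at least $m_0$ inside an arc of length $\ell$ and at most $C\gamma\ell$ outside it, where
\[
0<\ell\le C\sqrt{\alpha_c-\alpha}.
\]
\item[(b)] For $\alpha=\alpha_c$, the only equilibrium profile is zero.
\item[(c)] For $\alpha<\alpha_c$ close enough to $\alpha_c$, the maximum of $\cF_\gamma$ over laws with a constant profile is attained only at zero overlap.
\end{itemize}
\end{theorem}

Call $\pi$ \emph{non-retrieving} if it is supported on $\{m=0\}$, and let $F_0(\alpha)$ be the maximum of $\cF$ over such laws. We shall take
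\[
\alpha_c=\inf\{\alpha>0:\ \max\cF=F_0(\alpha)\}.
\]
We first show that a single column cannot retrieve weakly. We then show that retrieving columns repel each other through the crosstalk, so that they cannot all stop retrieving together.

\subsection{Small overlaps}

\begin{lemma}\label{lem:gap}
On a compact interval of positive loads there are $m_0,c_1>0$ such that, for $m\le m_0$, $\rho\in[\rho_-,\rho_+]$ and every $e\le\kappa$,
\[
f(m,\rho;e)\le f(0,\rho+\beta^2m^2;e)-c_1m^2 .
\]
\end{lemma}

\begin{proof}
Put $h=\beta m$, $\rho'=\rho+h^2$ and $\theta=h^2/\rho'$. Let $r'$ be optimal in $f(0,\rho';e)$, and put $r=(r'-\theta)_+/(1-\theta)$. A change of variables gives
\[
\cE(r)=\frac12\int_\theta^1\Big(\frac1{D_{r'}(t)}-\frac1{1-t}\Big)dt\le\cE(r').
\]
Let $a=\rho r+e$, so that $a+h^2\ge\rho'r'+e$. By Taylor's formula, (\ref{ghs}) and (\ref{tangent}),
\[
\Psi(a,h)\le\E\Psi(a,h\mathsf z)+Ch^4=G_0(a+h^2)+\frac{h^2}2+Ch^4\le G_0(\rho'r'+e)+\frac{h^2}2+Ch^4 .
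\]
Also $G_m(a)+\beta m^2/2\le\Psi(a,h)-h^2/(2\beta)$. The terms linear in $h^2$ match the linear part of $U$, and we obtain
\[
f(m,\rho;e)\le f(0,\rho';e)-\frac\alpha2\log\Big(1+\frac{h^2}\rho\Big)+Ch^4 .
\]
This gives the lemma for small $m_0$.
\end{proof}

If the new value of $\rho$ exceeds $\rho_+$, we replace it by $\alpha\beta$, using (\ref{clip}).

\subsection{Replica overlaps of the two phases}

For every path $q\le1$, the choice $e'=\kappa q$ gives
\begin{equation}\label{square}
-\frac12\int q\,(e'-e)+\frac{\|e'\|^2}{4\kappa}=\frac{\|e\|^2}{4\kappa}-\frac{\|e-\kappa q\|^2}{4\kappa}.
\end{equation}
Let $e$ be a minimizer in (\ref{F}). For each type $\tau$ choose an optimal $r_\tau$ in (\ref{f}) and a tangent $q_\tau$ at $\rho r_\tau+e$. The admissible triples $(\tau,r_\tau,q_\tau)$ form a compact set, so the choice can be made measurable. Applying (\ref{tangent}) and (\ref{square}) with $q=\int q_\tau\,d\pi$, we see that minimality forces
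\begin{equation}\label{selfcons}
e=\kappa\int q_\tau\,d\pi(\tau).
\end{equation}
The path $q_\tau$ plays the role of the Parisi overlap function of a column. In a retrieving column it is at least $m^2$. In a non-retrieving network it starts from zero, as we now show. For mixed $p$-spin models the corresponding fact is due to Auffinger and Chen \cite{AC}.

\begin{lemma}\label{lem:zero}
If $\pi$ is the point mass at $(0,\rho)$, every minimizer $e$ in (\ref{F}) has $e(0)=0$.
\end{lemma}

\begin{proof}
Let $r$ be optimal, $a=\rho r+e$, and let $q$ be a tangent at $a$. Then $e=\kappa q$. Write $a_0,r_0,e_0,q_0$ for the values at $0$, and $D_0=D_r(r_0)$. Suppose $e_0>0$.

First replace $r$ by $r'=\max(r,r_0+\delta)$, and put $J=\int(r'-r)>0$. The function $D_r$ changes only on $[0,r_0+\delta]$. There it decreases by at most $J$ and stays at least $D_r(r_0+\delta)$. By minimality and (\ref{tangent}),
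\[
0\le-\frac12\rho q_0J+\frac{\alpha(r_0+\delta)J}{2D_r(r_0+\delta)^2}.
\]
Letting $\delta\to0$ gives
\begin{equation}\label{r0}
\rho q_0\le\alpha r_0/D_0^2 .
\end{equation}

Next let $b_t$ be a Brownian motion started at $0$, and put $\Gamma(t)=\E\,\Phi'(t,b_t)^2$ for $t\le a_0$. For $0\le c<a_0$, let $\tilde a$ equal $c$ on $[0,\delta)$ and $a$ elsewhere. Subtracting the two Parisi equations gives
\[
G_0(\tilde a)-G_0(a)=\frac12\int_c^{a(1)}(\delta-\zeta_a(t))_+\,\E\,\Phi'(t,X_t)^2\,dt,
\]
where $X$ is the diffusion started at $0$ with drift $\zeta_{\tilde a}(\Phi'+\tilde\Phi')/2$. Before time $a_0$ we have $\zeta_a=0$ and the drift is at most $\delta$ in size. After that time $\zeta_a>0$. Hence
\begin{equation}\label{var}
G_0(\tilde a)-G_0(a)=\frac\delta2\int_c^{a_0}\Gamma(t)\,dt+o(\delta).
\end{equation}
By (\ref{tangent}) the left side is at most $\frac\delta2q_0(a_0-c)+o(\delta)$. Letting $\delta\to0$ and then $c\uparrow a_0$, we get $\Gamma(a_0)\le q_0$.

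On $[0,a_0]$ the function $\Phi'$ solves the backward heat equation. Expanding $\Phi'(a_0,\sqrt{a_0}\,\cdot)$ in orthonormal Hermite polynomials, with coefficients $c_j$, gives $\Gamma(t)=\sum_jc_j^2(t/a_0)^j$. This function is odd, bounded and nonzero. So $c_0=0$ and some $c_j$ with $j\ge3$ is nonzero. It follows that
\begin{equation}\label{strict}
\int_0^{a_0}\Gamma(t)\,dt<\frac12a_0\Gamma(a_0)\le\frac12a_0q_0 .
\end{equation}

Finally set both $r$ and $e$ to zero on $[0,\delta)$. On $[0,r_0]$, where $D_r=D_0$, this raises $D_r(t)$ by at least $\delta(r_0-t)$, and it lowers $D_r$ nowhere. By (\ref{var}) with $c=0$, the quantity being minimized changes by at most
\[
\delta\Big(\frac12\int_0^{a_0}\Gamma(t)\,dt-\frac{\alpha r_0^2}{4D_0^2}-\frac{e_0^2}{4\kappa}\Big)+o(\delta).
\]
By (\ref{r0}) and $e_0=\kappa q_0$, the two subtracted terms add up to at least $a_0q_0/4$. By (\ref{strict}) the change is negative for small $\delta$, which is a contradiction.
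\end{proof}

\subsection{Repulsion between retrieving columns}

Write $\bar m=\int m\,d\pi$. The gain in the next proof is the remainder in the superadditivity argument of Guerra and Toninelli \cite{GT}. Lemma~\ref{lem:zero} shows that it cannot vanish.

\begin{lemma}\label{lem:repel}
Suppose that $\max\cF=F_0(\alpha)$ at some load $\alpha>0$. Then at that load there is $c_2>0$ such that $\cF(\pi)\le F_0(\alpha)-c_2\bar m^2$ for every $\pi$.
\end{lemma}

\begin{proof}
By (F1), $f(0,\rho;e)$ is concave in $\rho$. So $F_0$ is attained at a point mass $\pi_0=\delta_{(0,\rho_0)}$. Take $m_0$ from Lemma~\ref{lem:gap}, and consider first a law
\begin{equation}\label{two}
\pi=(1-\ell)\,\delta_{(0,\rho_1)}+\ell\,\pi_+,\qquad\pi_+(m\ge m_0)=1 .
\end{equation}
We compare $\pi_0$ and $\pi$ with the intermediate law
\[
\pi'=\Big(1-\frac\ell2\Big)\delta_{(0,\rho')}+\frac\ell2\,\pi_+,\qquad(2-\ell)\rho'=\rho_0+(1-\ell)\rho_1 .
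\]
Let $e$ be a minimizer for $\pi'$. Let $r$ and $q$ be the paths chosen for the type $(0,\rho')$, and let $q_+=\int q_\tau\,d\pi_+$. Then $q_+\ge m_0^2$, and (\ref{selfcons}) gives
\begin{equation}\label{diff}
e-\kappa q=\frac{\kappa\ell}2\,(q_+-q).
\end{equation}
Put $\lambda=U'(\rho')-\frac12\int qr$. By (\ref{tangent}) and the concavity of $U$, for all $\rho$ and $e'$,
\[
f(0,\rho;e')\le f(0,\rho';e)+\lambda(\rho-\rho')-\frac12\int q\,(e'-e).
\]
Bound $\cF(\pi_0)$ with the trial path $e'=\kappa q$, and $\cF(\pi)$ with $e'=e$. In the sum the terms containing $\lambda$ cancel, and (\ref{square}) gives
\[
\cF(\pi_0)+\cF(\pi)\le2\cF(\pi')-\frac{\|e-\kappa q\|^2}{4\kappa}.
\]
By hypothesis $\cF(\pi')\le F_0=\cF(\pi_0)$. With (\ref{diff}) this yields
\[
\cF(\pi)\le F_0-\frac{\kappa\ell^2}{16}\,\|q_+-q\|^2 .
\]

There is $\ell_0\in(0,1)$ such that $\|q_+-q\|$ is bounded away from zero over all laws (\ref{two}) with $\ell\le\ell_0$. Otherwise, take a sequence with $\ell\to0$ and $\|q_+-q\|\to0$, along which $\rho'$ and $e$ converge. The limit of $e$ is a minimizer for a point mass with $m=0$. By (\ref{diff}) it is at least $\kappa m_0^2$, which contradicts Lemma~\ref{lem:zero}.

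Now let $\pi$ be any law with $\ell=\pi(m\ge m_0)\le\ell_0$. Lemma~\ref{lem:gap} and concavity in $\rho$ reduce it to the form (\ref{two}), and we get
\[
\cF(\pi)\le F_0-c_1\int_{m<m_0}m^2\,d\pi-c\,\ell^2\le F_0-c'\bar m^2 .
\]
For general $\pi$, apply this bound to $\ell_0\pi+(1-\ell_0)\pi_0$ and use the concavity of $\cF$. The lemma follows with $c_2=c'\ell_0$.
\end{proof}

\subsection{The critical load}

\begin{lemma}\label{lem:ends}
We have $0<\alpha_c<\infty$, and $\max\cF=F_0$ at $\alpha_c$.
\end{lemma}

\begin{proof}
Let $f_*=\max_m\{\beta m^2/2-I(m)\}=\max_h\{\log\cosh h-h^2/(2\beta)\}$. Since $\beta>1$, we have $f_*>0$, and the second maximum is attained at only two points. As $\alpha\to0$, (\ref{low}) gives $\liminf\max\cF\ge f_*$. On the other hand (\ref{up}), with $e=0$, gives
\[
\limsup F_0(\alpha)\le\max_{\rho\ge0}\ \E\Big[\log\cosh(\sqrt\rho\,\mathsf z)-\frac{\rho\,\mathsf z^2}{2\beta}\Big]<f_* .
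\]
Hence $\alpha_c>0$.

For large $\alpha$ we use
\begin{equation}\label{rough}
0\le G_0(a)+\frac12\int a\le\sqrt{a(1)} .
\end{equation}
The lower bound follows from (F1). For the upper bound, let $dX=\zeta_a\Phi'\,dt+db_t$ with $X_0=0$. It\^o's formula and $\log\cosh h\le|h|$ give
\[
\Phi(0,0)\le\E|b_{a(1)}|+\E\int_0^{a(1)}\zeta_a\big(|\Phi'|-\tfrac12\Phi'^2\big)dt
\le\sqrt{a(1)}+\frac12\Big(a(1)-\int a\Big).
\]

Given $\pi$, let $\pi'$ be its image under $(m,\rho)\mapsto(0,\rho)$. Let $e$ and $r_\rho$ be optimal for $\pi'$, and put $R=\rho_++\kappa=O(\alpha)$. Comparing $e$ with the constant path $\kappa$ and using (\ref{rough}), we obtain $\|\kappa-e\|^2\le4\kappa\sqrt R$.

Let $q$ be a tangent of $G_0$ at $a=\rho r_\rho+e$, and let $\chi=\Psi''(a,0)$. Taking $a'=0$ in (\ref{tangent}) and using (\ref{rough}) gives $\int(1-q)a\le2\sqrt R$. Taking $a'=a+c$ with $c\downarrow0$ and using (\ref{ghs}) gives $\chi\le\int(1-q)$. Thus
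\[
\kappa\chi\le\int(1-q)e+\int(\kappa-e)\le2\sqrt R+2\sqrt\kappa\,R^{1/4},
\]
and $\chi\le1/\beta$ for all $\rho$ once $\alpha$ is large. By (\ref{ghs}), $\Psi(a,h)\le G_0(a)+\chi h^2/2$. The choice $h=\beta m$ then gives $G_m(a)+\beta m^2/2\le G_0(a)$. So $\cF(\pi)\le\cF(\pi')$, and $\alpha_c<\infty$. The last assertion follows by continuity in $\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bump}]
Take $m_0,c_1$ from Lemma~\ref{lem:gap} on $[\alpha_c/2,\alpha_c]$, and $c_2$ from Lemma~\ref{lem:repel} at $\alpha_c$. Choose $\gamma_0$ so that Theorem~\ref{thm:formula} applies on this interval and $\beta\gamma_0K(0)\le\frac12\min(c_1,c_2)$. Note that $0\le\cK(\pi)\le K(0)\bar m^2$.

Lemma~\ref{lem:repel} and the Lipschitz dependence on $\alpha$ give, for every $\pi$,
\begin{equation}\label{fin1}
\cF_\gamma(\pi)\le F_0(\alpha)+C(\alpha_c-\alpha)-\tfrac12c_2\bar m^2 .
\end{equation}
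This proves (b). If $\pi(m\ge m_0)=0$, Lemma~\ref{lem:gap} gives
\begin{equation}\label{fin2}
\cF_\gamma(\pi)\le F_0(\alpha)-\tfrac12c_1\bar m^2 .
\end{equation}
Statement (c) follows from (\ref{fin2}) for constant overlaps below $m_0$, and from (\ref{fin1}) for the others.

Let $\alpha<\alpha_c$, let $\pi$ maximize $\cF_\gamma$, and put $\ell=\pi(m\ge m_0)$. The set $\{m_\pi\ge m_0\}$ is an arc of length $\ell$. We have $\cF_\gamma(\pi)\ge\max\cF>F_0(\alpha)$. So (\ref{fin2}) gives $\ell>0$, and (\ref{fin1}) gives $m_0\ell\le\bar m\le C\sqrt{\alpha_c-\alpha}$.

It remains to bound the profile outside the arc. Let $Q$ be the set of types with $\beta\gamma K(0)\bar m/c_1<m<m_0$, and move these types to $m=0$ as in Lemma~\ref{lem:gap}. This raises $\cF$ by at least $c_1\int_Qm^2d\pi$. By the rearrangement inequality it lowers $\beta\gamma\cK/2$ by at most $\beta\gamma K(0)\bar m\int_Qm\,d\pi$. Maximality forces $\pi(Q)=0$. Outside the arc the profile is therefore at most $\beta\gamma K(0)\bar m/c_1\le\bar m/2$. Hence $\bar m\le2\ell$, and (a) follows.
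\end{proof}

\subsection{Averaged connectivity}

The bumps are due to the fluctuations of the connectivity and not to its mean.

\begin{theorem}\label{thm:mean}
Replace every $w_{ij}$ by $\E w_{ij}$. Then Theorem~\ref{thm:formula} holds, under the same assumptions, with $\kappa=0$ and $\cF(\pi)=\int f(\tau;0)\,d\pi$. Every equilibrium profile is constant.
\end{theorem}

\begin{proof}
The proof of Theorem~\ref{thm:formula} applies with the SK term omitted. Let $\bar K$ be the mean of $K$ over the circle. Since $K>0$, we have $\cK(\pi)\le\bar K\int m^2d\pi$, with equality only if $m_\pi$ is constant. So
\[
\cF_\gamma(\pi)\le\int\Big[f(\tau;0)+\frac{\beta\gamma}2\bar Km^2\Big]d\pi .
\]
The right side attains its maximum at a point mass, where the two sides agree. Every maximizer of $\cF_\gamma$ must therefore give equality.
\end{proof}

\section{Discussion}

In (\ref{hopf}) the crosstalk between columns appears as the single term $-\kappa\|\bar q\|^2/4$. It has the form of the quadratic activity term proposed at the end of \cite{KK}, with the replica overlap in place of the activity, but it is generated by the Hebb rule itself. This term limits the fraction of columns that retrieve. The weak signal between columns makes them choose the same pattern and gathers them into one arc. This is why $\alpha_c$ depends on $g$ but not on $K$ or $\gamma$.

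In an isolated column the overlap cannot go to zero continuously, by Lemma~\ref{lem:gap}, in agreement with the first-order transition of Amit, Gutfreund and Sompolinsky \cite{AGS}. In the ring the global overlap does go to zero continuously at $\alpha_c$, for any $g>0$ and small enough $\gamma$. The effect resembles the rounding of first-order transitions by disorder \cite{AW}. Here, however, the gain in free energy is proportional to the volume and does not come from sample fluctuations.

Theorem~\ref{thm:bump}(c) shows that the uniform ansatz, used for partially connected networks since Canning and Gardner \cite{CG}, can give the wrong free energy and miss retrieval altogether, even when all weights are nonnegative and their law is translation invariant. In our model localization extends equilibrium retrieval to loads at which no uniform retrieval state can compete with the non-retrieving state. For the constrained bumps of \cite{KK}, by contrast, localization lowers the capacity.

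The results have several limits. They concern the Gibbs measure, so $\alpha_c$ is an equilibrium threshold and not the load at which metastable retrieval disappears. It is the first load at which retrieval stops, and we have not excluded that retrieval returns at higher loads. The constants $m_0$ and $\gamma_0$ are not evaluated. Finally, $\gamma_0$ depends on $g$, and the ratio $g^2/(\gamma K)$ of the two synaptic strengths is large when $\gamma$ is small. With equal synapses, signal and crosstalk cannot be varied separately, and the argument does not apply.

\section{Conclusion}

We have solved, at extensive load and for $0<T<1$, a Hebb network on a ring of large columns joined by sparse, strong synapses of small total mean weight. Just below a critical load its equilibrium states retrieve one pattern on one arc, and the arc shrinks to a point as that load is reached. The model has no threshold, no activity constraint and no bias in the code. The crosstalk of the stored patterns is enough to localize retrieval.

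\end{document}
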